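# Secret Resharing Without a Common Dropout List: An Exponential Lower Bound and a Constant-Overhead Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributed Matrix Mechanism for private federated learning moves secret-shared noise through a chain of client committees with constant communication overhead. Its resharing step needs all members of a committee to use the same list of dropouts. We study what happens without such a list. There are $T$ committees of $n$ parties, $t_c$ parties per committee are passively corrupted, and each party misses its own set of $t_d$ senders. Security is information-theoretic, private channels run forward only, there is no correlated setup, and corrupted parties can read every message addressed to them.

For $t_c\ge t_d$ we find a sharp threshold. If $t_c+t_d<n\le t_c+2t_d$, every protocol, linear or not, needs $\Omega(2^T)$ bits per secret bit, although with a common list the cost per handoff does not grow with $T$. If $t_c+2t_d<n$, the cost per handoff can be made independent of $T$. If $t_c+2t_d\le(1-\mu)n$ for a constant $\mu>0$, we obtain perfect security and constant overhead for secrets of length at least polynomial in $n$.

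## 1 Introduction

In differentially private Federated Learning (FL), each training iteration is run by a new committee of clients. The matrix mechanism improves accuracy by correlating the noise of different iterations. When the server is untrusted, this noise must stay secret as it passes from committee to committee.

Bienstock, Kumar and Polychroniadou [BKP25] achieve this with their Distributed Matrix Mechanism (DMM). Its main tool is a resharing protocol, $\mathsf{LRP}$, which sends $1/(4\mu^2)$ field elements per secret. It tolerates $t_c$ corruptions and $t_d$ dropouts per committee of size $n$ when $t_c+t_d<(1/2-\mu)n$. Against passive corruptions, a larger packing parameter extends it to all $t_c+t_d<n$, with overhead $n^2/(n-t_c-t_d)^2$.

$\mathsf{LRP}$ relies on one piece of coordination. The server announces who dropped out, and every member of the new committee combines messages from the same senders. Members who use different senders end up with points on different polynomials. A common list is not available if clients communicate directly over an asynchronous network, if the server serves each client as soon as enough messages are ready, or if the server gives different clients different lists. We ask how far constant-overhead resharing extends without it.

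**Our Contributions.** We let each party hear from an adversarially chosen set of $q=n-t_d$ members of the previous committee. Write $g=n-t_c-t_d$. All results are for passive, computationally unbounded adversaries in the model of Section 2.1.

**1)** If $1\le g\le\min\{t_c,t_d\}$, moving an $L$-bit secret through $T$ committees with perfect security takes at least
$$\lfloor q/g\rfloor^T L\ \ge\ 2^T L$$
bits (Theorem 3.2). Allowing error and leakage $1/50$ reduces this bound by at most a third. It holds for arbitrary protocols, even with a free public bulletin board. For example, take $n=64$ and $t_c=t_d=22$. The overhead is below $11$ with a common list and at least $2^T$ without one.

**2)** The bound for perfect security is exact when $g$ divides $q$, for suitable $L$ (Proposition 3.1). For $n=2t+1$ and $t_c=t_d=t$, the optimal share length in the first committee is $(t+1)^{T-1}L$.

**3)** If $t_c+2t_d\le(1-\mu)n$, no common list is needed (Theorem 4.1). We give a perfectly secure protocol whose overhead, for long enough secrets, depends only on $\mu$. In the parameter range of [BKP25] the overhead is $O(\mu^{-8})$. Each party speaks once, and the bound holds for every handoff of every execution.

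| Range, with $t_c=t_d=t\ge1$ | Common list ($\mathsf{LRP}$) | No common list (this work) |
|---|---|---|
| $n=2t+1$ | $n^2$ | between $(t+1)^T$ and $4(t+1)^T$ |
| $2t<n\le3t$ | $n^2/(n-2t)^2$ | at least $2^T$ |
| $n>3t$ | below $9$ | independent of $T$ |
| $3t\le(1-\mu)n$ | below $9$ | independent of $T$ and $n$ |

*Table 1: Bits sent per secret bit in the most expensive handoff, for long secrets and perfect passive security.*

For $t_c\ge t_d$, these results show that $t_c+2t_d<n$ is the exact condition for a cost independent of $T$. They concern the resharing task alone. They do not cover aggregating new inputs or tolerating malicious clients, and our constants are too large for deployment.

**Related Work.** Ball et al. [BBG+24] carry correlated noise between committees under the Ring-LWE assumption. Our lower bound does not apply to computational security.

Parties who speak once are studied in YOSO, fluid and layered computation [GHK+21, CGG+21, DDG+23]. These works use synchronous networks, in which messages between honest parties arrive. Dettling et al. [DLM+25] show how to realize broadcast to the next committee in such networks. The closest lower bound that we know is in [BEP23]. It concerns one transfer between two committees and is quadratic in $n$. We know of no earlier lower bound on the cost of a handoff that grows with the number of committees.

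Asynchronous proactive secret sharing was studied by Cachin et al. [CKLS02], who use Byzantine agreement, and by Zhou, Schneider and van Renesse [ZSR05], who avoid agreement by keeping several sharings of the secret. We borrow the latter idea. Both protocols use cryptographic assumptions and parties who interact repeatedly. Alexandru et al. [ABKL22] rule out proactive sharing without any synchronization. In our model the committees fix the corruption periods, so the task is feasible and the question is its cost.

Our delivery model is an instance of the heard-of model [CS09], and $t_d$ corresponds to the deafness threshold of [DRSY23]. The potential function in our lower bound comes from secret-key agreement [Mau93, AC93]. Besides $\mathsf{LRP}$, our protocol uses nested sharing as in the future messaging of [DDG+23], sampled subcommittees [Bra87], replicated sharing [ISN87], and graded knowledge in the style of [FM97].

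## 2 Preliminaries

### 2.1 Problem Statement and Security Model

Throughout, $t_c\ge1$, $q=n-t_d$ and $g=q-t_c\ge1$. If $g\le0$ the task is impossible, since the receiver below might hear only corrupted parties.

**Handoff Protocols.** A dealer holds $s\in\{0,1\}^L$. There are $T$ disjoint committees, each indexed by $[n]$, followed by a receiver. All have independent finite random tapes.

The dealer sends a private message to each member of committee $1$, and these messages all arrive. Each member of committee $\tau$ sends one private message to each member of committee $\tau+1$, or to the receiver if $\tau=T$.

Every recipient after committee $1$ has a *heard set* of $q$ senders. It acts on this set, the messages from this set, and its own tape. The collection of heard sets is the *schedule*. A party who gets more than $q$ messages can ignore the surplus. A party who goes offline is modeled as one whom nobody hears.

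**Adversary.** An unbounded adversary adaptively chooses the schedule and corrupts a set $C_\tau$ of at most $t_c$ parties in each committee $\tau$. Corrupted parties follow the protocol. The adversary sees their tapes and all messages addressed to them, including those from outside their heard sets. This reflects that late messages still arrive, and that a relaying server may collude with corrupted clients. The dealer and receiver are honest.

A protocol is *$\varepsilon$-secure* if, for every adversary:

- for every secret, the receiver outputs it with probability at least $1-\varepsilon$;
- for any two secrets, the adversary's views have statistical distance at most $\varepsilon$.

It is *perfectly secure* if $\varepsilon=0$.

**Cost.** Messages are self-delimiting, so the entropy of a message is at most its expected length. The cost of *handoff $\tau$* is the total length of the private messages sent by committee $\tau$. The dealer counts as committee $0$. The *overhead* is the worst-case cost of a handoff divided by $L$.

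**Bulletin Board.** In the lower bound only, the dealer and every party may also post a public message of any length at no cost. Posts reliably reach all later committees, the receiver and the adversary.

### 2.2 Linear and Packed Secret Sharing

Let $\mathbb F$ be a finite field of characteristic two. A *linear scheme* is a linear map $\mathsf{Enc}(x;r)\in\mathbb F^{\mathcal I}$, where $x\in\mathbb F^K$ is the secret and $r$ is a uniformly random vector. A set $J\subseteq\mathcal I$ is:

- *qualified* if some fixed matrix $\Lambda^J$ satisfies $\Lambda^J\,\mathsf{Enc}(x;r)|_J=x$ for all $x,r$;
- *hidden* if some linear map $x\mapsto r(x)$ satisfies $\mathsf{Enc}(x;r(x))|_J=0$ for all $x$.

In *$(n,t,k)$-packed sharing* [FY92], we fix distinct points $\alpha_1,\dots,\alpha_n,\zeta_1,\dots,\zeta_k$. To share $x\in\mathbb F^k$, choose a random polynomial $f$ of degree below $t+k$ with $f(\zeta_h)=x_h$. Share $i$ is $f(\alpha_i)$. By interpolation, any $t+k$ shares are qualified and any $t$ shares are hidden. Longer vectors are shared in chunks of length $k$.

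A *version* of a matrix $S\in\mathbb F^{K\times K}$ is a matrix $W\in\mathbb F^{K\times\mathcal I}$ whose rows are encodings of the corresponding rows of $S$. Write $W_e\in\mathbb F^K$ for column $e$. The following is the resharing step of [BKP25], stated for any linear scheme.

**Lemma 2.1.** *Let $W$ be a version of $S$ and let $J$ be qualified. For $e\in J$, let $G_e$ be any encoding of $W_e$. Then the matrix whose row $h$ is $\sum_{e\in J}\Lambda^J_{h,e}G_e$ is a version of $S^\top$.*

*Proof.* By linearity, row $h$ encodes $\sum_e\Lambda^J_{h,e}W_e$. Entry $h'$ of this vector is $\sum_e\Lambda^J_{h,e}W_{h',e}=S_{h',h}$. ∎

With a common list, one uses $(n,t_c,g)$-packed sharing and lets $J$ be the common heard set. This moves $g^2$ secrets using $n^2$ field elements.

## 3 Exponential Lower Bound for Resharing

**Naive Exponential-Overhead Protocol.** Different heard sets cause no harm if the dealer chooses all the randomness in advance. The following protocol iterates the standard use of bivariate polynomials for share recovery.

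Arrange the secret as an array $(s_h)_{h\in[g]^T}$ over $\mathbb F$. The dealer picks a random polynomial $f(z_1,\dots,z_T)$, of degree below $q$ in each variable, with $f(\zeta_{h_1},\dots,\zeta_{h_T})=s_h$. Party $i$ of committee $\tau$ will hold the polynomials
$$f(\zeta_{h_1},\dots,\zeta_{h_{\tau-1}},\alpha_i,z_{\tau+1},\dots,z_T),\qquad h\in[g]^{\tau-1}.\tag{1}$$
It sends their restrictions at $z_{\tau+1}=\alpha_j$ to party $j$ of the next committee. That party interpolates in $z_\tau$ from any $q$ senders. The last committee sends what it holds to the receiver.

**Proposition 3.1.** *Let $L$ be a multiple of $g^T\lceil\log_2 2n\rceil$. There is a perfectly secure handoff protocol in which each message of the dealer has $(q/g)^TL/q$ bits, and each message of committee $\tau$, for $1\le\tau<T$, has $(q/g)^{T-\tau}L/(gq)$ bits.*

**Our Lower Bound.** This protocol never uses the parties' own randomness, so it looks wasteful. We show that its exponential cost is unavoidable. Let $h_2$ be the binary entropy function, and put
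$$L_\varepsilon=(1-2\varepsilon)L-2h_2(\varepsilon).$$
Then $L_0=L$, and $L_\varepsilon\ge2L/3$ for $\varepsilon\le1/50$ and $L\ge1$.

**Theorem 3.2.** *Let $1\le g\le\min\{t_c,t_d\}$, let $b=\lfloor q/g\rfloor\ge2$, and let $\varepsilon\le1/2$. Run any $\varepsilon$-secure handoff protocol, with or without a bulletin board, on a uniformly random $L$-bit secret. Then:*

1. *The dealer's messages to parties $1,\dots,q$ have joint entropy at least $b^TL_\varepsilon$.*
2. *For each $1\le\tau<T$, under some schedule, the messages from some $g$ parties of committee $\tau$ to parties $1,\dots,q$ of committee $\tau+1$ have joint entropy at least $b^{T-\tau}L_\varepsilon$.*

The proofs are in Appendix B. The idea is to isolate a chain of *stragglers*, $g$ in each committee. They hear only the previous stragglers and the corrupted parties, and no other party hears them. Their private correlation with the other parties can therefore never increase. It must still be worth $L_\varepsilon$ bits at the end, since the receiver may depend on them.

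The stragglers do not know which of $b$ blocks of the next committee will succeed them, and the other blocks will be corrupted. So they must give each block a separate part of their correlation. This costs a factor of $b$ per committee.

**Tightness.** The two parts of the theorem involve $q$ and $gq$ messages. If $g$ divides $q$ and $\varepsilon=0$, dividing by these numbers gives exactly the lengths in Proposition 3.1. Under the hypotheses of both statements, the naive protocol thus minimizes the longest message in each of the handoffs $0,\dots,T-1$.

## 4 Constant-Overhead Resharing Without a Common List

**Theorem 4.1.** *Let $0<\mu<1$ and $m=\lceil\frac{9}{2\mu^2}\ln\frac6\mu\rceil$. In each case below there is a length $L^*$, independent of $T$, such that for all $T$ and all $L\ge L^*$ there is a perfectly secure handoff protocol with the stated overhead. No bulletin board is used.*

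*(a) If $t_c+t_d\le(1/2-\mu)n$, the overhead is $O(\mu^{-8})$ and $L^*=n^{O(1)}$.*

*(b) If $t_c+2t_d\le(1-\mu)n$, the overhead is $2^{O(m)}$ and $L^*=n^{O(m)}$.*

**Corollary 4.2.** *Fix $n,t_c,t_d,L$ with $t_c\ge t_d$ and $t_c+t_d<n$. If $t_c+2t_d<n$, there are perfectly secure protocols with overhead bounded independently of $T$. Otherwise every $\frac1{50}$-secure protocol has overhead at least $\frac23\cdot2^T$.*

*Proof.* In the first case, pad the secret and use Theorem 4.1(b) with $\mu=1/n$. In the second case $g\le t_d\le t_c$, so Theorem 3.2 applies. ∎

We now describe the protocol. It applies Lemma 2.1 once every six handoffs. In between, the parties find out which fresh encodings have arrived widely enough to be used. They never agree on one version of the secret. Each keeps a few versions, chosen so that at least one is kept by all.

**Parameters.** In case (a), let $k=\lceil\mu n\rceil$. In case (b), let $\Delta=n-t_c-2t_d$ and $k=\lceil\Delta/2\rceil$. Put $\rho=t_c+k$. In both cases $n-t_c-2t_d$ is an integer that is at least $\mu n$, and hence
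$$\rho+2t_d\le n,\qquad n/k\le2/\mu,\qquad n-2t_d\ge\mu n.\tag{2}$$

**Wrapping.** Let $x=(x_1,\dots,x_n)$ be vectors of equal length, with $x_j$ intended for party $j$ of some committee. To form $y=\mathsf{Wrap}(x)$, share each $x_j$ by $(n,t_c,k)$-packed sharing, and let $y_i$ consist of the $i$-th shares of $x_1,\dots,x_n$.

A party $i$ of the preceding committee who has $y_i$ *passes it on* by sending the share of $x_j$ to party $j$, for every $j$. Any $\rho$ such messages give party $j$ the same vector $x_j$. Wrapping multiplies the total length by $n/k$.

**The Sharing Scheme.** We use a linear scheme with $\mathcal I=[n]\times A$. Party $i$ owns the coordinates $\{i\}\times A$. Each $a\in A$ has a *crew* $R_a\subseteq[n]$, which will act as a set of relays.

In case (a), $A$ has one element, its crew is empty, and $\mathsf{Enc}$ is $(n,t_c,k)$-packed sharing. So $K=k$.

In case (b), put
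$$\gamma=t_c/n,\quad\delta=t_d/n,\quad\theta=\mu/3,\quad N=n^m,\quad\kappa=N-2\lfloor N/3\rfloor,\quad K=k\kappa.$$
Let $A$ consist of all pairs $(Q,Z)$ with $Q\in[n]^m$, $Z\subseteq[m]$ and $|Z|\ge(1-\gamma-\theta)m$. The crew of $(Q,Z)$ is $\{Q_z:z\in Z\}$. A secret in $\mathbb F^K$ is encoded in three steps:

1. Apply $(N,\lfloor N/3\rfloor,\kappa)$-packed sharing, obtaining $y_Q\in\mathbb F^k$ for each tuple $Q$.
2. Split each $y_Q$ into uniformly random summands, $y_Q=\sum_Zp_{(Q,Z)}$.
3. Apply $(n,t_c,k)$-packed sharing to each $p_a$. Share $i$ is coordinate $(i,a)$.

We take the smallest $\mathbb F$ with at least $2n$ elements in case (a), and at least $2N$ in case (b).

**Orderings and Batching.** Parties discard versions according to an ordering of $[n]$. Any single ordering can be bad for some schedule, so we spread the secret over many orderings.

**Lemma 4.3.** *There is a list $\Pi$ of at most $16n^4$ orderings of $[n]$ with the following property. For every $U\subseteq[n]$ with $|U|\ge\mu n$, the position of the first element of $U$, averaged over $\Pi$, is at most $9/\mu$.*

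We run one instance of the protocol for each $\pi\in\Pi$. Each message carries the data of all instances, so they all have the same schedule.

An instance carries a $K\times K$ matrix $S$ whose entries are blocks of $\beta=k^5n^3|\mathcal I|$ field elements. The map $\mathsf{Enc}$ acts on each of the $\beta$ positions with independent randomness. Since $k^5$ divides $\beta$, blocks can be wrapped five times without padding. Together the instances carry $L^*=|\Pi|K^2\beta\log_2|\mathbb F|$ bits.

**The Protocol.** An *epoch* spans seven consecutive committees, called layers $0,\dots,6$. Layer $6$ is layer $0$ of the next epoch. Versions have labels in $[n]$. Party $i$ *holds label $v$* if it has kept its columns of the version $W^v$.

---

**Protocol 1: One epoch of the instance with ordering $\pi$**

**Layer 0, party $i$.** For each label $v$ that it holds and each $e=(i,a)$, create the *parcel* $(v,e)$:

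- Sample a fresh encoding $G^v_e$ of $W^v_e$. Let $x^6_j$ be its restriction to $\{j\}\times A$.
- Compute $x^r=\mathsf{Wrap}(x^{r+1})$ for $r=5,4,3,2$.
- In case (a), compute $x^1=\mathsf{Wrap}(x^2)$ and send $x^1_j$ to each party $j$.
- In case (b), send all of $x^2$ to each member of the crew $R_a$.

Party $j$ of layer $r$ *holds* the parcel if it has received or reconstructed $x^r_j$.

**Layer 1.** In case (a), pass on every parcel held. In case (b), for every $x^2$ received, send $x^2_j$ to each party $j$.

**Layers 2 to 5.** Pass on every parcel held.

**Layer 3, party $\ell$, in addition.**

- *Certify* a parcel if at least $\rho+t_d$ of the senders heard hold it.
- Let $v_\ell$ be the smallest label for which the set $J_\ell=\{e:(v_\ell,e)\text{ is certified}\}$ is qualified.
- Send the *proposal* $(\ell,v_\ell,J_\ell)$ to all of layer 4.

**Layers 4 and 5, in addition.** Forward every proposal heard to all of the next layer.

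**Layer 6, party $j$.**

- Let $V_j$ be the set of $\ell$ whose proposal came from at least one sender heard. Let $U_j$ be the set of $\ell$ whose proposal came from all $q$ of them.
- Keep those $\ell\in V_j$ that come no later under $\pi$ than the first element of $U_j$. These are the party's new labels.
- For each kept $\ell$, compute its own columns of the new version $W^\ell$. Row $h$ of this version is $\sum_{e\in J_\ell}\Lambda^{J_\ell}_{h,e}G^{v_\ell}_e$.

---

To start, the dealer samples one version of $S$, with label $1$. It wraps the parties' columns $(T-1)\bmod6$ times, and the first committees pass them on. Then $\lfloor(T-1)/6\rfloor$ epochs follow, ending at committee $T$.

Committee $T$ sends its labels and columns to the receiver. The receiver decodes a label held by all $q$ senders that it hears. It transposes the result if the number of epochs is odd.

**Security.** Distinct versions share the same secret, so we must show that they leak nothing jointly. For any secret, Appendix C exhibits one choice of the tapes that makes all data seen by the adversary zero, in every version at once. Perfect privacy then follows by linearity.

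**Communication Complexity.** By Lemma 4.3, each party keeps at most $9/\mu$ labels on average over the instances. The encoding, the wrapping and the crews each multiply the cost by a factor depending only on $\mu$. None of these factors accumulates across epochs. Appendix C gives the count.

## 5 Conclusion

Against passive corruptions, constant-overhead resharing needs no common dropout list in the parameter range of DMM, or more generally when $t_c+2t_d\le(1-\mu)n$. For $t_c\ge t_d$ this range is essentially the best possible, because the cost becomes exponential in $T$ once $t_c+2t_d\ge n$.

We have not settled the range $2t_c+t_d<n\le t_c+2t_d$, which is nonempty only when $t_d>t_c$. It also remains open whether the overhead in Theorem 4.1(b) can be polynomial in $1/\mu$, and what the threshold is for malicious parties.

# Supplementary Material

## A A Privacy Criterion

Both of our protocols are *linear* in the following sense. The tapes together form a uniformly random vector $\omega$ over $\mathbb F$. Once the schedule is fixed, each message consists of a fixed header and of data that is linear in $(s,\omega)$.

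**Lemma A.1.** *Consider a linear protocol. Suppose that for every schedule, all corrupted sets $C_1,\dots,C_T$ and every secret $d$, there are tapes $\omega_d$ with the following property: in the execution on $(d,\omega_d)$, the tapes of the corrupted parties and all data addressed to them are zero. Then the view of every adaptive adversary is independent of the secret.*

*Proof.* Fix the adversary's coins, two secrets $s,s'$, and a complete view. The view determines the schedule and the corrupted sets. Take $\omega_d$ for these and for $d=s'-s$.

Suppose $(s,\omega)$ produces the view. Under this schedule, the executions on $(s,\omega)$ and $(s',\omega+\omega_d)$ agree on everything that these corrupted sets see. By induction on its moves, the adversary makes the same choices in both. So $(s',\omega+\omega_d)$ also produces the view.

Translation by $\omega_d$ is injective, so the view is at least as likely under $s'$ as under $s$. Exchanging $s$ and $s'$ gives equality. ∎

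## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

Take $|\mathbb F|=2^{\lceil\log_2 2n\rceil}\ge n+g$. Treat each group of $g^T$ field elements of the secret independently.

Every message in (1) is a restriction of the same polynomial $f$, which has degree below $q$ in $z_\tau$. So any $q$ messages from committee $\tau$ determine the evaluations at $z_\tau=\zeta_1,\dots,\zeta_g$. By induction every party obtains (1), and the receiver obtains $s$.

A message of the dealer has $q^{T-1}$ coefficients. A message of committee $\tau<T$ has $g^{\tau-1}q^{T-\tau-1}$ coefficients. Dividing by $g^T$ gives the stated lengths.

For privacy, let $u_{\tau,h}$ be a polynomial of degree below $q=t_c+g$ that equals $1$ at $\zeta_h$, vanishes at the other points $\zeta_{h'}$, and vanishes at $\alpha_i$ for $i\in C_\tau$. Then
$$f=\sum_{h\in[g]^T}d_h\prod_{\tau=1}^Tu_{\tau,h_\tau}(z_\tau)$$
is a valid choice of the dealer for the secret $d$. Everything addressed to party $i\in C_\tau$ is a restriction of $f|_{z_\tau=\alpha_i}=0$. Lemma A.1 applies. ∎

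### B.2 Proof of Theorem 3.2

We use the following fact several times. If $Z$ is a function of $(X,E)$, then
$$I(X;M\mid E,Z)\le I(X,Z;M\mid E)=I(X;M\mid E).\tag{3}$$

**The Executions.** Fix disjoint blocks $B_1,\dots,B_b\subseteq[q]$ of size $g$. Each word $w=a_1\cdots a_T\in[b]^T$ defines a schedule and corrupted sets:

- The *stragglers* of committee $\tau$ are $B_{a_\tau}$. Its other members are *regular*.
- The corrupted set is $C_\tau=[q]\setminus B_{a_\tau}$. It consists of $t_c$ regular parties.
- The stragglers of committee $\tau+1$ hear $[q]=B_{a_\tau}\cup C_\tau$. So does the receiver when $\tau=T$.
- The regular parties of committee $\tau+1$ hear $C_\tau\cup\{q+1,\dots,q+g\}$.

The last set has $q$ members, all regular. It lies in $[n]$ because $g\le t_d$.

We place all $b^T$ executions on one probability space. Give each party two independent tapes, one used when it is regular and the other when it is a straggler. Each execution then has its correct distribution. Let $X$ consist of the secret, the dealer's tape and all regular tapes.

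The behavior of committee $\tau$ depends on $w$ only through its prefix $u$ of length $\tau$. Let $\mathsf{Post}_u$ be the posts of that committee. For $\tau<T$ and $a\in[b]$, define:

- $M_{ua}$, the messages from its stragglers to block $B_a$ of committee $\tau+1$;
- $Y_{ua}$, the messages from its corrupted parties to that block.

For the empty word $u=\varnothing$, let $\mathsf{Post}_u$ be the dealer's post, let $M_{ua}$ be the dealer's messages to $B_a$, and let $Y_{ua}$ be empty. Starting from an empty $E_\varnothing$, define
$$F_u=(E_u,\mathsf{Post}_u),\qquad E_{ua}=(F_u,\ M_{u1},\dots,M_{u(a-1)},\ Y_{ua}).$$

These variables have three properties. Let $|u|=\tau\ge1$.

**(P1)** *Everything sent or posted by the regular parties of committee $\tau$ is a function of $(X,E_u)$.* Regular parties hear only regular parties or the dealer, and $E_u$ contains all earlier posts. The claim follows by induction on $\tau$.

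**(P2)** *Everything sent or posted by the stragglers of committee $\tau$ is a function of $(M_u,E_u)$ and their straggler tapes. These tapes are independent of $(X,M_u,E_u)$.* The stragglers' inputs are $M_u$, $Y_u$ and the earlier posts. Their straggler tapes are not part of $X$ and have not been used before.

**(P3)** *For $|w|=T$, the variable $E_w$ is a function of the adversary's view in execution $w$.* Posts are public, and the messages $Y$ are sent by corrupted parties. If $ua$ is a prefix of $w$ and $a'<a$, then $M_{ua'}$ is addressed to $B_{a'}\subseteq[q]\setminus B_a$, which is corrupted.

**The Potential.** Define
$$\Phi(u)=I(X;M_u\mid E_u)\qquad(1\le|u|\le T),$$
$$\Psi(u)=I(X;M_{u1},\dots,M_{ub}\mid F_u)\qquad(0\le|u|<T).$$

**Lemma B.1.** *For $|u|<T$, we have $\Psi(u)\ge\sum_{a=1}^b\Phi(ua)$.*

*Proof.* The chain rule gives
$$\Psi(u)=\sum_{a=1}^bI\big(X;M_{ua}\mid F_u,M_{u1},\dots,M_{u(a-1)}\big).$$
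By (P1), $Y_{ua}$ is a function of $(X,F_u)$. By (3), adding it to the conditioning cannot increase term $a$. Doing so turns that term into $\Phi(ua)$. ∎

**Lemma B.2.** *For $1\le|u|<T$, we have $\Phi(u)\ge\Psi(u)$.*

*Proof.* Write $M'=(M_{u1},\dots,M_{ub})$, and let $P$ be the stragglers' part of $\mathsf{Post}_u$. Then
$$\Psi(u)\le I(X;M'\mid E_u,P)\le I(X;M',P\mid E_u)\le I(X;M_u\mid E_u).$$
The first step removes the regular parties' posts, using (P1) and (3). The second is the chain rule. The third is data processing, using (P2). ∎

**Lemma B.3.** *For $|w|=T$, we have $\Phi(w)\ge L_\varepsilon$.*

*Proof.* Let $Z$ consist of the regular posts of committee $T$ and the messages from $C_T$ to the receiver. Put $E^*=(E_w,Z)$. By (P1) and (3), and since $s$ is part of $X$,
$$\Phi(w)\ge I(X;M_w\mid E^*)\ge H(s\mid E^*)-H(s\mid E^*,M_w).$$

By (P2), the receiver's output is a function of $(E^*,M_w)$ and of tapes independent of $(s,E^*,M_w)$. Fano's inequality gives
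$$H(s\mid E^*,M_w)\le\varepsilon L+h_2(\varepsilon).$$

By (P3), $E^*$ is a function of the adversary's view. Privacy therefore puts $(s,E^*)$ within statistical distance $\varepsilon$ of the product of its marginals. Coupling conditionally on $E^*$ gives a uniform $s'$, independent of $E^*$, with $\Pr[s'\ne s]\le\varepsilon$. By Fano's inequality again,
$$L=H(s'\mid E^*)\le H(s\mid E^*)+H(s'\mid s)\le H(s\mid E^*)+\varepsilon L+h_2(\varepsilon).$$
Combining the three displays proves the lemma. ∎

By downward induction on $|u|$, the three lemmas give
$$H(M_{u1},\dots,M_{ub})\ge\Psi(u)\ge b^{T-|u|}L_\varepsilon.$$
The empty word gives part 1 of the theorem. Any word of length $\tau$ gives part 2. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.3

Let $p$ be a power of two with $n\le p<2n$. Identify $[n]$ with a subset of the field $\mathbb F_p=\{z_1,\dots,z_p\}$. For each of the $p^4$ polynomials $f$ of degree at most three, write down
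$$f(z_1),\dots,f(z_p),1,2,\dots,n.$$
Delete the entries outside $[n]$ and all repeated occurrences. The resulting orderings form $\Pi$.

Let $\nu=|U|/p\ge\mu/2$, and choose $f$ uniformly. For $r\le n$, let $Y_r$ count the $i\le r$ with $f(z_i)\in U$. This is a sum of four-wise independent indicators with total mean $\nu r$. Its fourth central moment is therefore at most $\nu r+3(\nu r)^2$. When $\nu r\ge1$, Markov's inequality gives $\Pr[Y_r=0]\le4/(\nu r)^2$.

If the first element of $U$ has position greater than $r$, then $Y_r=0$. So the expected position is at most
$$1+\int_0^\infty\min\Big\{1,\frac4{(\nu r)^2}\Big\}\,dr=1+\frac4\nu\le\frac9\mu.\qquad∎$$

### C.2 Properties of the Sharing Scheme

In case (b) we use the following consequence of Hoeffding's inequality. For any $D\subseteq[n]$ and a uniformly random $Q\in[n]^m$,
$$\Pr\big[\,|\{z:Q_z\in D\}|>(|D|/n+\theta)m\,\big]\le e^{-2\theta^2m}\le\mu/6.\tag{4}$$

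**Lemma C.1.** *If $|C|,|C'|\le t_c$, then the following set is hidden:*
$$J(C,C')=\{(i,a):i\in C\text{ or }R_a\cap C'\ne\varnothing\}.$$

*Proof.* In case (a), this set consists of at most $t_c$ packed shares.

In case (b), call $Q$ *exposed* if more than $(\gamma+\theta)m$ of its entries lie in $C'$. By (4), at most $\lfloor N/3\rfloor$ tuples are exposed. Choose the randomness of the three encoding steps linearly in the secret, as follows.

1. Make $y_Q=0$ for every exposed $Q$.
2. For exposed $Q$, set all summands to zero. For any other $Q$, the set $Z=\{z:Q_z\notin C'\}$ has $(Q,Z)\in A$. Set $p_{(Q,Z)}=y_Q$ for this $Z$, and set the other summands to zero.
3. Share each $p_a$ using a linear choice of randomness that makes the shares in $C$ zero.

After step 2, $p_a=0$ whenever $R_a$ meets $C'$. The choice in step 3 is linear, so all shares of such a $p_a$ are zero. ∎

**Lemma C.2.** *Suppose that all parties of layer 0 hold label $v$. Under every schedule, the set of $e$ for which parcel $(v,e)$ has at least $\rho+2t_d$ holders in layer 2 is qualified.*

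*Proof. Case (a).* Suppose a sender in layer 0 is heard by at least $\rho+t_d$ parties of layer 1. Every party of layer 2 hears at least $\rho$ of those parties. So all $n\ge\rho+2t_d$ parties of layer 2 hold that sender's parcel.

Any other sender is missed by at least $n-t_c-t_d-(k-1)>n/2$ parties of layer 1. Each of the $n$ parties misses exactly $t_d$ senders, so there are at most $2t_d$ such senders. At least $n-2t_d\ge\rho$ senders remain, and their coordinates are qualified.

*Case (b).* Say that $Q$ is *fair* to party $j$ of layer 2 if $j$ misses $Q_z$ for at most $(\delta+\theta)m$ positions $z$. By (4), at most $nN\mu/6$ pairs $(Q,j)$ are unfair.

Call $Q$ *good* if it is unfair to at most $\Delta-k$ parties. Any other tuple is unfair to at least $\lfloor\Delta/2\rfloor+1>\mu n/2$ parties. So at most $\lfloor N/3\rfloor$ tuples are not good. A good tuple is fair to at least $n-\Delta+k=\rho+2t_d$ parties.

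Fix $a=(Q,Z)\in A$. Say that sender $i$ of layer 0 *covers* $a$ if party $Q_z$ of layer 1 hears $i$ for more than $(\delta+\theta)m$ positions $z\in Z$. Since $1-\gamma\ge2\delta+3\theta$,
$$|Z|\ge(1-\gamma-\theta)m\ge2(\delta+\theta)m.$$
A sender who does not cover $a$ is therefore missed at $|Z|/2$ or more positions of $Z$. Each position misses $t_d$ senders, so there are at most $2t_d$ such senders. Hence at least $\rho$ senders cover $a$.

Suppose $i$ covers $a$ and $Q$ is fair to $j$. Then for some $z\in Z$, party $Q_z$ hears $i$ and is heard by $j$. So $j$ holds parcel $(v,(i,a))$.

It follows that the set in the lemma contains at least $\rho$ coordinates $(i,(Q,Z))$ for every good $Q$ and every $Z$ with $(Q,Z)\in A$. These coordinates linearly determine each such $p_{(Q,Z)}$, and hence $y_Q$. There are at least $N-\lfloor N/3\rfloor=\lfloor N/3\rfloor+\kappa$ good tuples, so the values $y_Q$ linearly determine the secret. ∎

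### C.3 Proof of Theorem 4.1

**Correctness.** Fix an instance. We show that the following holds at the start and end of every epoch, where $S$ is transposed once per epoch.

> Every label held by some party denotes a single version of $S$, and some label is held by all $n$ parties.

This holds initially. All of the dealer's messages arrive, and every party in the initial passing steps hears $q\ge\rho$ holders. Assume it holds at layer 0, with common label $v$.

*Every party of layer 3 makes a proposal.* A parcel with at least $\rho+2t_d$ holders in layer 2 is certified by every party of layer 3. By Lemma C.2, each such party certifies a qualified set for label $v$.

*Every proposal can be used by all of layer 6.* A parcel certified by anyone has at least $\rho+t_d$ holders in layer 2. So every party of layer 3 hears at least $\rho$ holders and holds it. Since $q\ge\rho$, every party of layers 4, 5 and 6 holds it too. Thus a party of layer 6 who knows the proposal of $\ell$ can compute its columns of $W^\ell$. By Lemma 2.1, $W^\ell$ is a version of $S^\top$.

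*The sets $U_j$ are large.* A party of layer 3 who is heard by at most $t_d$ parties of layer 4 is missed by at least $q$ of them. There are at most $nt_d/q\le2t_d$ such parties, because $q>n/2$ by (2). Every other proposal reaches all of layer 5. Hence
$$|U_j|\ge n-2t_d\ge\mu n\qquad\text{for every }j.\tag{5}$$

*Some label is kept by all.* Any two heard sets intersect, so $U_j\subseteq V_{j'}$ for all $j,j'$. Let $\ell^*$ be the first element of $\bigcup_jU_j$ under $\pi$. It lies in every $V_j$, and it comes no later than the first element of any $U_j$. So every party keeps $\ell^*$.

This proves the invariant. The receiver therefore finds a label held by its whole heard set $\Gamma$. The set $\Gamma\times A$ is qualified because $q\ge\rho$. So the receiver outputs the secret.

**Privacy.** Give each party of a layer 0 a separate tape segment for every parcel that it might create. The schedule alone determines which labels and parcels are held, which are certified, and what is proposed. So the protocol is linear in the sense of Appendix A.

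Fix a schedule, the corrupted sets and a secret, and put $C_{T+1}=\varnothing$. We construct the tapes required by Lemma A.1, separately for each instance.

By Lemma C.1, for each $\tau$ there is a linear map $\mathsf{Enc}_\tau(x)=\mathsf{Enc}(x;r_\tau(x))$ whose output vanishes on $J(C_\tau,C_{\tau+1})$. Let $\mathsf{Wrap}_\tau$ denote wrapping in which the randomness for each $x_j$ is a linear function of $x_j$ that makes its shares in $C_\tau$ zero.

The dealer encodes each row with $\mathsf{Enc}_\tau$, where $\tau=1+((T-1)\bmod6)$ is the first committee to hold a version. It uses $\mathsf{Wrap}_{\tau'}$ for the wrapping held by each earlier committee $\tau'$. In an epoch that starts at committee $\tau$, every parcel is created with
$$G^v_e=\mathsf{Enc}_{\tau+6}(W^v_e),\qquad x^r=\mathsf{Wrap}_{\tau+r}(x^{r+1}).$$
Unused tape segments are set to zero.

We claim that, with these tapes, every version held by a committee $\tau$ equals the matrix obtained by applying $\mathsf{Enc}_\tau$ to each row of the current $S$. This holds initially. It is preserved by an epoch, because for every proposal $(\ell,v,J)$, row $h$ of the new version is
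$$\sum_{e\in J}\Lambda^J_{h,e}\,\mathsf{Enc}_{\tau+6}(W^v_e)=\mathsf{Enc}_{\tau+6}\Big(\sum_{e\in J}\Lambda^J_{h,e}W^v_e\Big)=\mathsf{Enc}_{\tau+6}\big(\text{row }h\text{ of }S^\top\big).$$

Now consider what the adversary sees in an epoch that starts at committee $\tau$.

- For $e\in J(C_\tau,C_{\tau+1})$, the claim gives $W^v_e=0$. By linearity, the tape segment and all data of parcel $(v,e)$ are zero. This covers the tapes of $C_\tau$ and everything sent to corrupted crew members.
- Every parcel has $x^r_j=0$ for $j\in C_{\tau+r}$. For $r=6$ this holds by the choice of $\mathsf{Enc}_{\tau+6}$, and for $r<6$ by the choice of $\mathsf{Wrap}_{\tau+r}$. All remaining data addressed to such a party is either $x^r_j$ or a share of $x^r_j$, and so is zero.

The second argument also covers the dealer's messages and the initial passing steps. Only the dealer and the parties of a layer 0 use randomness. Lemma A.1 now gives perfect privacy.

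**Communication.** Every party of layer 3 proposes in every instance. So $U_j$ depends only on the schedule and is the same in all instances. By (5) and Lemma 4.3, each party keeps at most $9|\Pi|/\mu$ labels over all instances. The initial holders have only $|\Pi|$ labels. An epoch therefore creates at most $9|\Pi||\mathcal I|/\mu$ parcels.

The vector $x^r$ of a parcel has $|\mathcal I|\beta(n/k)^{6-r}$ field elements in total. Let $c=1$ in case (a). Let $c=m$ in case (b), where a crew has at most $m$ members. In any handoff, a parcel accounts for at most $c\,|\mathcal I|\beta(n/k)^5$ elements. The secret has $|\Pi|K^2\beta$ elements, so the data contributes overhead at most
$$\frac{9c}{\mu}\Big(\frac{|\mathcal I|}{K}\Big)^2\Big(\frac nk\Big)^5.\tag{6}$$
The initial handoffs contribute at most $(|\mathcal I|/K)(n/k)^5$, and the final one at most $(9/\mu)|\mathcal I|/K$. Both are at most (6).

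In case (a), $|\mathcal I|/K=n/k\le1/\mu$, so (6) is at most $9/\mu^8$. In case (b), $|A|\le2^mN$ and $\kappa\ge N/3$, so $|\mathcal I|/K\le6\cdot2^m/\mu$. Since $1/\mu\le m$, (6) is $2^{O(m)}$.

A header consists of a bitmap of the parcels or labels present, and at most $n$ proposals per instance. It has $O(|\Pi|n|\mathcal I|)$ bits and determines the length of its message. The headers of one handoff have $O(|\Pi|n^3|\mathcal I|)$ bits in total. This is $O(L^*)$ by the choice of $\beta$.

Finally, $L^*=|\Pi|K^2\beta\log_2|\mathbb F|$ is $n^{O(1)}$ in case (a) and $n^{O(m)}$ in case (b). For $L\ge L^*$, pad the secret to a multiple of $L^*$ and run independent copies. This at most doubles the overhead. ∎
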